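# The Price of Stationary State Estimation for Stable Plants Over Markovian Packet Drop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy can be lost when the Kalman filter is replaced by the optimal stationary estimator, whose gains are computed off-line. The plant is Schur stable and has order $n$. Each scalar sensor has its own independent Markovian packet drop channel, with fixed failure and recovery rates in $(0,1)$. The gain may depend on the current drop pattern and on the $d$ previous ones. For two or more channels, the ratio of the two error variances is bounded uniformly over such plants if and only if $d\ge n-2$. Below this threshold there are plants on which every such estimator is almost useless while the Kalman filter is almost exact. For the estimator of Xu, Gu, Gupta and Tang, which has $d=0$, this happens from $n=3$ on. For a single channel and $d=0$, the worst-case ratio is finite and equals $n^{(2+o(1))n}$. A damped chain of integrators attains this rate.

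## 1. Introduction

Packet drops are a basic imperfection of networked control systems with wireless sensors. The best linear estimator in their presence is the time-varying Kalman filter (TVKF). Its stability has been studied for independent and identically distributed (i.i.d.) drops [1,2] and for Markovian drops [3,4]. Its gain depends on the whole drop history, so a Riccati recursion must run on-line.

Jump estimators read the gain from a table instead. Smith and Seiler [5] index the table by a finite loss history of one channel, and Dolz et al. [6] allow several sensors. Costa and de Saporta [7] construct a lattice of filters between the Markovian estimator and the TVKF. Xu, Gu, Gupta and Tang [8] consider $m$ independent Markovian channels. They obtain the optimal stationary estimator indexed by the current drop pattern from coupled algebraic Riccati equations (CAREs) [9], and they characterize its existence.

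These works optimize the table for a given plant. To our knowledge, they neither bound the loss relative to the TVKF uniformly over plants nor determine how much history such a bound requires. For unstable plants the estimator of [8] can lose for a known reason. With one scalar sensor and i.i.d. drops, its stability depends on the product of the unstable eigenvalues [10]. That of the TVKF depends only on the largest one when their moduli are distinct [2]. We therefore study stable plants, for which only accuracy is at stake.

Our analysis uses a dual control problem. Time-reversal duality for jump systems is developed in [11], and look-ahead as a bridge between intermittent control and estimation is studied in [12]. We also use the equivalence between drops and additive noise [13], and low-gain feedback [14].

The main results are the following. All concern stable plants of order $n$, scalar sensors, and fixed channel rates in $(0,1)$.

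1. For $m\ge2$ and memory $d\le n-3$, the optimal stationary estimator can be arbitrarily close to ignoring the data while the TVKF is arbitrarily accurate (Theorem 1). Thus no performance guarantee relative to the TVKF, uniform over plants, can be added to [8] when $m\ge 2$ and $n\ge3$.
2. For every $m$, memory $\max\{n-2,0\}$ gives a ratio that depends only on $n$ and the channels (Theorem 2). The threshold $n-2$ is therefore exact for $m\ge2$.
3. For $m=1$ no memory is needed, and the worst-case ratio is $n^{(2+o(1))n}$ (Theorem 3). For i.i.d. drops, this is also the worst-case slack of the modified Riccati upper bound of [1] on these plants.

Section 2 formulates the problem and its dual. Sections 3 and 4 treat multiple channels and a single channel. Section 5 gives a numerical example, and Section 6 concludes. The Appendix contains elementary polynomial estimates (Lemma 7) and the proof of a sampling inequality.

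We write $X'$ for the transpose, $\rho(\cdot)$ for the spectral radius, $e_i$ for the unit vectors, and $|x|_X^2=x^*Xx$. A sequence $(f_t)$ is identified with $f(z)=\sum_t f_tz^t$, and $\|f\|_1,\|f\|_2$ are norms of its coefficients. The mean over $|z|=1$ is denoted by $\oint$. The constant $c$ may change from line to line but never depends on $(A,C,Q,R)$.

## 2. Optimal Stationary State Estimator with Memory

Consider the system
$$x(k+1)=Ax(k)+w(k),\qquad y_{\rm r}(k)=\Gamma(k)[Cx(k)+v(k)],\tag{1}$$
with $x(k)\in\mathbb R^n$ and $x(0)=0$. The white noises $w,v$ have zero mean and covariances $Q,R$. Let $\mathcal P_n$ be the class of plants with $\rho(A)<1$, $C\in\mathbb R^{m\times n}$, $Q>0$, and diagonal $R>0$.

The entries of $\Gamma(k)={\rm diag}\{\gamma_1(k),\dots,\gamma_m(k)\}$, $k\in\mathbb Z$, are stationary Markov chains on $\{0,1\}$. They have failure rates $p_i$ and recovery rates $q_i$ in $(0,1)$. The chains and the two noises are mutually independent. Put
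$$\alpha=\min_i\min\{p_i,q_i,1-p_i,1-q_i\}.$$
Stationary two-state chains are reversible. Hence, in either direction of time, each $\gamma_i$ takes each value with conditional probability at least $\alpha$.

Let $\vartheta(k)=(\Gamma(k),\dots,\Gamma(k-d))$. An estimator with *memory* $d$ is
$$\hat x(k+1)=A\hat x(k)+L_{\vartheta(k)}[y_{\rm r}(k)-\Gamma(k)C\hat x(k)],\qquad \hat x(0)=0.\tag{2}$$
Set $F=A'$ and $G=C'$, and define the Riccati map $\mathcal R_\Gamma$ by
$$\xi'\mathcal R_\Gamma(X)\xi=|\xi|_Q^2+\min_{u=\Gamma u}\big(|u|_R^2+|F\xi+Gu|_X^2\big).\tag{3}$$
The process $\vartheta(k)$ is Markov. By [9, Ch. 5], the least conditional error covariance at time $T$, even with time-dependent tables, is $X_T(\vartheta(T))$, where $X_0=0$ and
$$X_{T+1}(\vartheta(k+1))=\mathbb E\big[\mathcal R_{\Gamma(k)}\big(X_T(\vartheta(k))\big)\,\big|\,\vartheta(k+1)\big].\tag{4}$$
The sequence $X_T$ increases and is bounded by the open-loop covariance. Denote its limit by $X$, and put
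$$\Sigma_d=\mathbb E X(\vartheta(0)),\qquad J_d={\rm tr}\,\Sigma_d.$$
For finite $d$, the limit solves the CAREs and is mean-square stabilizing because $Q>0$. So $J_d$ is the least steady-state error variance of (2). In particular, $J_0$ is the cost in [8, Theorem 1]. For $d=\infty$, (4) is the Kalman recursion, and $J_\infty$ is the expected steady-state error variance of the TVKF.

**Definition 1.** For fixed channels, the *price of stationarity* is
$$\kappa_d(n)=\sup_{\mathcal P_n}J_d/J_\infty.$$

Write $\Gamma_t=\Gamma(-1-t)$ and consider the control problem
$$\xi_{t+1}=F\xi_t+Gu_t,\quad u_t=\Gamma_tu_t,\qquad \mathcal J(u)=\sum_{t\ge0}\big(|\xi_t|_Q^2+|u_t|_R^2\big).\tag{5}$$
A control has *look-ahead* $d$ if $u_t$ is a function of $\Gamma_0,\dots,\Gamma_{t+d}$. Let $V_d(\xi)$ be the infimum of $\mathbb E\mathcal J(u)$ over such controls, with $\xi_0=\xi$. The next lemma is a form of the duality in [11].

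**Lemma 1.** For $0\le d\le\infty$, the infimum is attained and $V_d(\xi)=\xi'\Sigma_d\xi$. Moreover, $\kappa_d(n)$ is the supremum of $V_d(\xi)/V_\infty(\xi)$ over $\mathcal P_n$ and $\xi\neq0$.

**Proof.** The process $\vartheta(-1),\vartheta(-2),\dots$ is Markov, and its first $t+1$ terms carry exactly the information allowed for $u_t$. By (3), dynamic programming for the first $T$ stages of (5) is recursion (4). Hence $V_d(\xi)\ge\xi'\Sigma_d\xi$. Since $X\ge0$ is a fixed point of (4), the feedback that minimizes (3) at $X(\vartheta(-1-t))$ costs at most $\xi'\Sigma_d\xi$.

The class $\mathcal P_n$ is invariant under coordinate changes $x\mapsto Sx$, which send $\Sigma_d$ to $S\Sigma_dS'$. Taking $S'S=\xi\xi'+\eta I$ with $\eta\to0$ gives the last claim. ∎

**Remark 1.** An upper bound $\Sigma_d\le\kappa\Sigma_\infty$ on $\mathcal P_n$ extends to plants with $\rho(A)=1$ and finite $\Sigma_\infty$. Indeed, $X_T$ is continuous in $A$. Also, replacing $A$ by $sA$ with $0<s<1$ does not increase the optimal cost on any horizon, as the trajectory $(s^t\xi_t,s^{t+1}u_t)$ shows. □

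Both upper bounds use the fact that a pulse can be cancelled by later copies of itself with small total energy.

**Lemma 2.** Let $\Phi\in\mathbb R^{n\times n}$ be Schur stable and $0<s<1$. There are real numbers $h_1,h_2,\dots$ with $\sum_{t\ge1} h_t^2\le s^{-n}-1$ such that, for every $Y\ge0$, the solution of $x_0=\zeta$, $x_t=\Phi x_{t-1}+h_t\zeta$ satisfies
$$\sum_{t\ge0}|x_t|_Y^2\le(1-s)^{-2n}\oint|{\rm adj}(I-z\Phi)\zeta|_Y^2.$$

**Proof.** Let $\Delta(z)=\det(I-z\Phi)$ and $h(z)=\Delta(z)/\Delta(sz)$, so that $h_0=1$. For $|z|=1$ and $|\lambda|\le1$,
$$|1-s\lambda z|^2-s|1-\lambda z|^2=(1-s)(1-s|\lambda|^2)\ge0.$$
Hence $\|h\|_2^2\le s^{-n}$. Finally, $x(z)={\rm adj}(I-z\Phi)\zeta/\Delta(sz)$ and $|\Delta(sz)|\ge(1-s)^n$. ∎

## 3. Memory Requirement for Multiple Channels

### 3.1 Necessity of memory $n-2$

Let $J_{\rm ol}$ be the steady-state error variance of the estimate $\hat x=0$.

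**Theorem 1.** Let $m\ge2$, $0\le d\le n-3$ and $\varepsilon>0$. Some plant in $\mathcal P_n$ satisfies
$$J_d\ge(1-\varepsilon)J_{\rm ol},\qquad J_\infty\le\varepsilon J_{\rm ol}.$$
In particular, $\kappa_d(n)=\infty$.

**Proof.** Take $0<a<1$ and
$$x_1(k+1)=ax_1(k)+w_1(k),\quad x_2(k+1)=w_2(k),\quad x_i(k+1)=x_{i-1}(k)\ \ (3\le i\le n).\tag{6}$$
Sensor 1 measures $x_1+x_n$, sensor 2 measures $x_2$, and the other rows of $C$ are zero. For the moment let $R=0$ and $Q={\rm diag}\{1-a^2,M,0,\dots,0\}$. Then $x_1$ has steady-state variance one. In (5) with $\xi_0=e_1$,
$$\xi_{1,t+1}=a\xi_{1,t}+u_{1,t},\qquad \xi_{2,t+n-1}=u_{1,t}+u_{2,t+n-2}.$$

Suppose $u$ has look-ahead $d$. Given $\Gamma_0,\dots,\Gamma_{t+d}$, channel 2 fails in slot $t+n-2$ with probability at least $\alpha$. Thus $\mathbb E\xi_{2,t+n-1}^2\ge\alpha\mathbb Eu_{1,t}^2$. Put $\mu^2=\mathbb E\sum_tu_{1,t}^2$ and $g^2=(1+a)/(1-a)$. The map from $u_1$ to $\sqrt{1-a^2}\,\xi_1$ has $\ell^2$ gain $g$, and the free response has norm one. Hence
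$$\mathbb E\mathcal J(u)\ge\max\{1-g\mu,0\}^2+\alpha M\mu^2\ge\frac{\alpha M}{\alpha M+g^2}.\tag{7}$$

With look-ahead $n-2$ or more, let $\tau$ be the first $t$ for which channel 1 works in slot $t$ and channel 2 works in slot $t+n-2$. Apply only the two inputs $u_{1,\tau}=-a^{\tau+1}$ and $u_{2,\tau+n-2}=a^{\tau+1}$. Then $\xi_2$ vanishes identically, and
$$\mathbb E\mathcal J(u)\le(1-a^2)\,\mathbb E[\tau+1]\le(1-a^2)/\alpha^2.\tag{8}$$

Choose $a$ close to one and then $M$ large. Add $\eta I$ to $Q$ and $R$. This preserves (7), and changes (8) and the variance of $x_1$ by $O(\eta)$. Finally, scale $x_2,\dots,x_n$ by a small factor, so that the three traces approach the corresponding variances for $x_1$. ∎

The TVKF succeeds here through a parity relation in the sense of [15]: the disturbance cancels in $y_1(k)-y_2(k-n+2)$. A gain that does not know whether the older packet arrived cannot safely use the newer one.

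### 3.2 Shortening of bursts

In the rest of this section, constants depend only on $n,m,\alpha$. Put $\beta=\alpha^{mn}$, and fix $r>1$ with $r^{5n}(1-\beta)<1$. Define $W>0$ by
$$|\xi|_W^2=\sum_{t\ge0}r^{-2t}|F^t\xi|_Q^2.$$
The definition and Lemma 7(iii) give
$$|\xi|_W^2=|\xi|_Q^2+r^{-2}|F\xi|_W^2,\qquad |\xi|_W\le c\max_{j<n}|F^j\xi|_Q.\tag{9}$$

A *burst* of length $\ell$ is a deterministic trajectory $\eta_0=0$, $\eta_{t+1}=F\eta_t+Gu_t$, $0\le t<\ell$. Its cost is
$$\sum_{t<\ell}\big(|\eta_t|_Q^2+|u_t|_R^2\big)+|\eta_\ell|_W^2.$$
Let $E_\ell(\zeta)\in[0,\infty]$ be the least cost of a burst with endpoint $\eta_\ell=\zeta$. It is a quadratic form on the subspace where it is finite. Adding a zero input at either end of a burst shows that
$$E_{\ell+1}(\zeta)\le E_\ell(\zeta),\qquad E_{\ell+1}(F\zeta)\le r^2E_\ell(\zeta).\tag{10}$$

**Lemma 3.** For all $\ell\ge1$, $E_n(\zeta)\le c\,r^{3\ell}E_\ell(\zeta)$.

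**Proof.** Let $P$ and $K$ be the Riccati solution and optimal feedback of the standard LQ problem $(F/r,G/r,Q,R)$. Then $0\le P\le W$, and $F_K=F+GK$ has spectral radius below $r$. Put $S=R+G'PG/r^2$ and $\nu_t=u_t-K\eta_t$. Completing squares gives, for every burst,
$$\sum_{t<\ell}r^{-2t}\big(|\eta_t|_Q^2+|u_t|_R^2\big)+r^{-2\ell}|\eta_\ell|_P^2=\sum_{t<\ell}r^{-2t}|\nu_t|_S^2.\tag{11}$$
For a burst of cost at most one, this implies $|\nu_t|_S\le r^t$. The endpoint is $\zeta=\sum_{t<\ell}F_K^{\ell-1-t}G\nu_t$. Lemma 7(iii), applied to $F_K/r$, rewrites it as
$$\zeta=\sum_{t<n}F_K^{n-1-t}G\tilde\nu_t,\qquad |\tilde\nu_t|_S\le\ell(2\ell)^nr^\ell.$$
The $\tilde\nu_t$ define a burst of length $n$ with the same endpoint. By (11), its cost is at most $nr^{2n}\ell^2(2\ell)^{2n}r^{2\ell}+1\le c\,r^{3\ell}$. ∎

The next lemma saves one more step, which makes the threshold exact.

**Lemma 4.** Let $n\ge2$ and $E_n(\zeta)<\infty$. Then $\zeta=\zeta_1+F\zeta_2$ with
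$$E_{n-1}(\zeta_1)+E_{n-1}(\zeta_2)\le cE_n(\zeta).$$

**Proof.** By scaling, take a burst of length $n$ and cost at most one that ends at $\zeta$. Let $M\ge n$ be a constant to be fixed in Case 1.

*Case 1: $|\sum_{j=1}^{n-1}\mu_j\eta_j|_W\ge M\max_j|\mu_j|$ for all real $\mu_j$.* Then $\eta_1,\dots,\eta_{n-1}$ span a hyperplane $H$. Each $h\in H$ has coefficients with $\sum_j|\mu_j|\le n|h|_W/M$. Superposing delayed initial parts of the burst gives
$$E_{n-1}(h)\le2|h|_W^2,\qquad |h|_Q\le n|h|_W/M\qquad(h\in H).\tag{12}$$

Use the $W$-inner product, and let $\tau$ be the largest distance from $Fh$ to $H$ over unit vectors $h\in H$. Start from a unit vector $h_0\in H$, and let $h_{j+1}$ be the projection of $Fh_j$ onto $H$. Since $F$ has norm at most $r$, we have $|h_j|_W\le r^j$ and $|F^jh_0-h_j|_W\le j\tau r^j$. Now (9) and (12) give
$$1\le c_0(1/M+\tau),$$
with $c_0$ independent of $M$. Fix $M\ge2c_0$, so that $\tau\ge1/(2c_0)$.

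Let $h$ attain $\tau$. Since $|\zeta|_W\le1$, we can write $\zeta=\zeta_1+\lambda Fh$ with $\zeta_1\in H$, $|\lambda|\le1/\tau$ and $|\zeta_1|_W\le1+r/\tau$. Apply (12) to $\zeta_1$ and $\zeta_2=\lambda h$.

*Case 2: otherwise.* There are coefficients $|\mu_j|\le1$, with $\mu_k=1$ for some $1\le k\le n-1$, such that $\delta=\sum_{j=1}^{n-1}\mu_j\eta_j$ satisfies $|\delta|_W<M$. Extend the burst by zero inputs in both directions, so that $\eta_t=F^{t-n}\zeta$ for $t\ge n$. Define
$$\tilde u_t=\sum_{j\le k}\mu_ju_{t-k+j}\quad(0\le t<k),\qquad \tilde u_t=-\sum_{j>k}\mu_ju_{t-k+j}\quad(t\ge k).$$
The resulting states are
$$\tilde\eta_t=\sum_{j\le k}\mu_j\eta_{t-k+j}\quad(t\le k),\qquad \tilde\eta_t=F^{t-k}\delta-\sum_{j>k}\mu_j\eta_{t-k+j}\quad(t\ge k).$$
The two formulas agree at $t=k$ by the definition of $\delta$. For $t<n$, both $|\tilde u_t|_R$ and $|\tilde\eta_t|_Q$ are at most $c$.

If $t\ge n-1$ and $j>k$, then $t-k+j\ge n$. Hence $\tilde u_t=0$ for $t\ge n-1$, and $\zeta_2:=\tilde\eta_{n-1}$ has $W$-norm at most $c$. Thus $E_{n-1}(\zeta_2)\le c$.

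Finally, $\tilde u_0=u_0$. So $u-\tilde u$, started at time one, is a burst of length $n-1$. It ends at $\zeta_1=\zeta-F\zeta_2$ and costs at most $c$. ∎

### 3.3 Sufficiency of memory $n-2$

For $N\ge1$, let $U_N(\xi)$ be the optimal value of the deterministic LQ problem
$$x_{i+1}=F^nx_i+\zeta_i,\quad x_0=\xi,\qquad \text{with cost }\sum_{i\ge0}\big(|x_i|_W^2+NE_n(\zeta_i)\big).\tag{13}$$
It is a quadratic form, and $U_N\le NU_1$. We divide the slots of (5) into consecutive blocks of length $n$.

**Lemma 5.** $U_1(\xi)\le cV_\infty(\xi)$.

**Proof.** Let $u$ be optimal for $V_\infty(\xi)$. Call a block *silent* if all its packets are dropped. This has probability at least $\beta$, given the earlier blocks. By (9), the cost incurred in a silent block $i$ is at least $|\xi_{ni}|_W^2/c$. For $i=0$ this yields $|\xi|_W^2\le cV_\infty(\xi)$.

Let $i_0=0$, and let $i_1<i_2<\cdots$ be the positive indices of the silent blocks. Segment $l$ consists of the blocks $i_l\le i<i_{l+1}$ and has $\ell_l$ slots. Put $z_l=\xi_{ni_l}$. Let $S_l$ be the cost incurred in segment $l$ plus $|z_l|_W^2+|z_{l+1}|_W^2$. The preceding paragraph gives
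$$\mathbb E\sum_lS_l\le cV_\infty(\xi).$$

Subtracting the free motion from $z_l$ turns segment $l$ into a burst. It ends at $z_{l+1}-F^{\ell_l}z_l$, and by (9) it costs at most $2r^{2\ell_l}S_l$. In (13), apply this endpoint as the input in the last block of the segment, and zero in its other blocks. Let $s_i$ be the stage costs of this random trajectory for $N=1$. By Lemma 3, their sum over segment $l$ is at most $c\,r^{5\ell_l}S_l$.

Put $g_i=r^{5\ell_l}$ when block $i$ lies in segment $l$. That segment has $k$ blocks with probability at most $k(1-\beta)^{k-1}$. So $\mathbb Eg_i\le c$ by the choice of $r$. The mean of the random trajectory is feasible for (13). Convexity and the Cauchy–Schwarz inequality give
$$U_1(\xi)\le\sum_i(\mathbb E\sqrt{s_i})^2\le\sum_i\mathbb E[g_i]\,\mathbb E[s_i/g_i]\le c\,\mathbb E\sum_lS_l\le cV_\infty(\xi).\qquad∎$$

**Theorem 2.** If $d\ge\max\{n-2,0\}$, then $\kappa_d(n)$ is bounded by a constant that depends only on $n,m,\alpha$. Consequently, for $m\ge2$, $\kappa_d(n)<\infty$ if and only if $d\ge n-2$.

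**Proof.** Assume $n\ge2$. For $n=1$ the same proof applies with $\zeta_2=0$ and a single burst of length one.

Apply Lemma 2 with $\Phi=F^n$ and $Y=W$. On $|z|=1$, the matrix ${\rm adj}(I-z\Phi)$ is a polynomial in $\Phi$ with bounded coefficients, so its $W$-norm is at most $c$. Hence
$$U_N(\zeta)\le\big[(s^{-n}-1)N+c(1-s)^{-2n}\big]E_n(\zeta).$$
Given $\eta>0$, choose $s$ close to one and then $N$ large, independently of the plant, so that
$$U_N(\zeta)\le\eta NE_n(\zeta).\tag{14}$$

We now define a control for (5). At the start of a block, let $x$ be the state and $\zeta$ the optimal input of (13) at $x$. Split $\zeta$ by Lemma 4. Schedule the optimal burst for $\zeta_2$ in the first $n-1$ slots of the block, and that for $\zeta_1$ in the last $n-1$ slots.

Let $\chi_j$ indicate that all channels work in all slots of burst $j$. Let $\pi_j\ge\beta$ be the probability of this event given the earlier blocks. Multiply burst $j$ by $\chi_j/\pi_j$ and add the two inputs. With look-ahead $n-2$, $\chi_j$ is known when burst $j$ starts, so the control is admissible. The state $x$ depends only on earlier blocks.

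The next block starts at
$$x^+=F^nx+\zeta+(\chi_1/\pi_1-1)\zeta_1+(\chi_2/\pi_2-1)F\zeta_2.$$
Condition on the earlier blocks. The last two terms have mean zero. By the Bellman equation for (13), together with (10), (14) and Lemma 4,
$$\begin{aligned}\mathbb EU_N(x^+)&\le U_N(F^nx+\zeta)+\tfrac2\beta\big[U_N(\zeta_1)+U_N(F\zeta_2)\big]\\&\le U_N(x)-|x|_W^2-(1-c\eta)NE_n(\zeta).\end{aligned}$$
Here $c$ does not depend on $\eta$ or $N$, so we may take $c\eta\le1/2$.

The cost of (5) within the block is at most $c(|x|_W^2+E_n(\zeta))$. Summing over blocks gives $V_d\le cU_N\le cNU_1$. Lemmas 1 and 5 prove the first claim, and Theorem 1 gives the converse. ∎

**Remark 2.** For $n\ge2$, this control uses only the drop patterns and the length of the run of complete receptions, capped at $n-1$. The current pattern and the capped run length form a Markov chain with $2^m+n-2$ states, to which the proof of Lemma 1 applies unchanged. So enlarging the table of [8] by $n-2$ entries, and reoptimizing it, already gives a bounded price. □

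## 4. Price of Stationarity for a Single Channel

Let $m=1$ and $\gamma_t=\gamma_1(-1-t)$ for $t\in\mathbb Z$. Fix $\varepsilon\in(0,1]$. Here and in the Appendix, constants depend only on $\alpha$ and $\varepsilon$, and not on $n$.

The main step is an averaged uncertainty inequality, in the spirit of the Turán–Nazarov inequality [16].

**Lemma 6.** Let $b(z)=\prod_{i=1}^n(1-\lambda_iz)$ with $|\lambda_i|\le1$. Let $u$ be a random sequence with $\mathbb E\|u\|_2^2<\infty$ and with $u_t=0$ whenever $\gamma_t=0$. Then
$$\|\mathbb Eu\|_2^2\le(cn^{4\varepsilon})^{2n}\,\mathbb E\|bu\|_2^2.$$

**Proof.** See the Appendix. ∎

**Theorem 3.** For $m=1$ and all $n\ge1$,
$$(n/c)^{2n}\le\kappa_0(n)\le(cn^{1+4\varepsilon})^{2n}.$$
Hence, for every fixed channel, $\kappa_0(n)=n^{(2+o(1))n}$ as $n\to\infty$.

**Proof.** *Upper bound.* Let $\Delta(z)=\det(I-zF)$. By the Fejér–Riesz theorem, on $|z|=1$,
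$$R|\Delta(z)|^2+|{\rm adj}(I-zF)G|_Q^2=\sigma^2|b(z)|^2,\tag{15}$$
where $\sigma>0$ and $b$ is a real polynomial as in Lemma 6. Choose $s$ with $s^{-n}=1+\alpha/2$, and put
$$N=\frac2\alpha(1-s)^{-2n}4^n\sigma^2\le(cn)^{2n}\sigma^2.$$
Let $U(\xi)$ be the minimum of $\sum_t(|\xi_t|_Q^2+N\nu_t^2)$ for the drop-free system $\xi_{t+1}=F\xi_t+G\nu_t$, $\xi_0=\xi$. Since $\oint|\Delta|^2\ge1$ and $|b|\le2^n$, Lemma 2 and (15) give $R+U(G)\le\alpha N$.

In (5), take $u_t=\gamma_t\nu_t/\pi_t$. Here $\nu_t$ is the optimal input for $U$ at $\xi_t$, and $\pi_t\ge\alpha$ is the probability that $\gamma_t=1$ given the earlier slots. Conditionally on those slots,
$$\mathbb E\big[Ru_t^2+U(\xi_{t+1})\big]\le U(F\xi_t+G\nu_t)+\frac{R+U(G)}{\alpha}\nu_t^2\le U(\xi_t)-|\xi_t|_Q^2.$$
Therefore $V_0\le U$.

Now let $u$ be optimal for $V_\infty(\xi)$, extended by zero to $t<0$, and put $\bar u=\mathbb Eu$. Regard $\mathcal J$ as a quadratic function on all of $\ell^2$. By (15), its second-order part is $\sigma^2\|bu/\Delta\|_2^2$. Since $|\Delta|\le2^n$,
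$$V_\infty(\xi)\ge\mathcal J(\bar u)+4^{-n}\sigma^2\,\mathbb E\|b(u-\bar u)\|_2^2.$$
Each coefficient $(bu)_t$ vanishes with probability at least $\alpha^{n+1}$. So its variance is at least $\alpha^{n+1}$ times its second moment. Lemma 6 now gives $\sigma^2\|\bar u\|_2^2\le(cn^{4\varepsilon})^{2n}V_\infty(\xi)$. Hence
$$V_0(\xi)\le U(\xi)\le\mathcal J(\bar u)+N\|\bar u\|_2^2\le(cn^{1+4\varepsilon})^{2n}V_\infty(\xi).$$

*Lower bound.* Let $a=1-1/n$. Let $A$ have $a$ on the diagonal, ones on the subdiagonal, and zeros elsewhere. Take $C=e_n'$, $Q=e_1e_1'+\eta I$, $R=\eta$, and $\xi_0=G=e_n$. With $\hat u(z)=1+zu(z)$, the first state of (5) is $z^{n-1}\hat u(z)/(1-az)^n$.

We first bound $V_\infty(G)$. Let $t_1<\dots<t_n$ be the first positive integers with $\gamma_{t-1}=1$. By Lemma 7(i,ii), there is a polynomial $f=1+\sum_if_{t_i}z^{t_i}$ that is divisible by $(1-z)^n$ and satisfies
$$\|f/(1-z)^n\|_1\le(ct_n/n)^{2n}.$$
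The time $t_n$ is stochastically dominated by a sum of $n$ independent geometric variables. So $\mathbb Ee^{\lambda t_n}\le c^n$ for some $\lambda=\lambda(\alpha)>0$, and hence $\mathbb E(t_n/n)^{4n}\le c^n$. The control $\hat u(z)=f(az)$ has finite expected energy. It gives $V_\infty(G)\le c^n$ once $\eta$ is small enough.

We next bound $V_0(G)$. The chain $\gamma_t$ can be generated causally from an i.i.d. channel with drop probability $\alpha$, by discarding further packets with the help of independent randomness. Conditioning on this randomness shows that $V_0(G)\ge g:=G'XG$, where $X$ is the limit of (4) for the i.i.d. channel. Substituting $\nu=(1-\alpha)u$ in its fixed-point equation gives
$$|\xi|_X^2=|\xi|_Q^2+\min_\nu\Big(|F\xi+G\nu|_X^2+\frac{R+\alpha g}{1-\alpha}\nu^2\Big).$$
Sum this along the minimizing trajectory from $G$, and put $\hat\nu=1+z\nu(z)$. We obtain
$$g\ge\|\hat\nu/(1-az)^n\|_2^2+\alpha g\,(\|\hat\nu\|_2^2-1),$$
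that is,
$$\oint|\hat\nu|^2\Big(1+\frac{1}{\alpha g|1-az|^{2n}}\Big)\le1+\frac1\alpha.$$
Since $\hat\nu\in H^2$ and $\hat\nu(0)=1$, we have $\oint\log|\hat\nu|^2\ge0$. Jensen's inequality then yields
$$\oint\log\Big(1+\frac{1}{\alpha g|1-az|^{2n}}\Big)\le\log\Big(1+\frac1\alpha\Big).$$
The arc $|\arg z|\le1/n$ has measure $1/(\pi n)$, and $|1-az|\le2/n$ on it. Therefore
$$g\ge(n/2)^{2n}(1+1/\alpha)^{-\pi n}.$$
Lemma 1 completes the proof. ∎

## 5. Numerical Example

Take the first two channels of the tracking example in [8]:
$$p_1=0.20,\quad q_1=0.85,\qquad p_2=0.30,\quad q_2=0.75.$$
Use plant (6) with $n=3$, $a=0.99$, $M=10^5$ and sufficiently small $\eta$. Without measurements, the error variance for $x_1$ is $1+O(\eta)$.

Channel 2 fails with conditional probability at least $0.25$, which may replace $\alpha$ in (7). So the optimal stationary estimator of [8] has error variance for $x_1$ at least
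$$25000/25199>0.992.$$
The two channels work with conditional probabilities at least $0.8$ and $0.7$, so $0.56$ may replace $\alpha^2$ in (8). The TVKF and the optimal estimator with memory one therefore both have error variance for $x_1$ at most
$$0.0199/0.56+O(\eta)<0.036.$$
These figures are analytic bounds, not simulation results.

## 6. Conclusion

For stable plants with scalar sensors and fixed channel rates, the loss caused by off-line gains depends sharply on the number of channels. With one channel and no memory, the worst-case ratio to the TVKF is $n^{(2+o(1))n}$. With two or more channels, it is finite exactly when the gain remembers at least $n-2$ past patterns. We have not optimized the constant in Theorem 2, and we do not know whether the upper bound in Theorem 3 can be improved to $(cn)^{2n}$.

## Appendix

**Lemma 7.**

(i) Let $b$ be a product of at most $n$ factors $1-\lambda z$ with $|\lambda|\le1$. Then $\|b\|_1\le2^n$, and the Taylor polynomial of $1/b$ of degree $T$ has $\ell^1$ norm at most $(3+3T/n)^n$. If $b$ divides a Laurent polynomial $f$ whose exponents differ by at most $T$, then $\|f/b\|_1\le(3+3T/n)^n\|f\|_1$.

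(ii) Let $S\subset\{0,\dots,T\}$ have $k\ge1$ elements, and let $\deg f\le T$. Then $f$ is congruent modulo $(1-z)^k$ to a polynomial $f_S$ supported on $S$, with
$$\|f_S\|_1\le\frac{(2T)^{k-1}}{(k-1)!}\|f\|_1.$$

(iii) If $|\lambda_i|\le\varrho$, the remainder of $z^t$ modulo $\prod_{i=1}^n(z-\lambda_i)$ is $\sum_{j<n}h_j\prod_{i\le j}(z-\lambda_i)$, with $|h_j|\le\binom tj\varrho^{t-j}$. In particular, if $\Phi\in\mathbb R^{n\times n}$ and $\rho(\Phi)\le1$, then $\Phi^t=\sum_{j<n}\mu_j\Phi^j$ with real $\mu_j$ and $\sum_j|\mu_j|\le(2t+1)^n$.

**Proof.** (i) The coefficients of $1/b$ are dominated by those of $(1-z)^{-n}$. The latter sum to $\binom{T+n}{n}$ up to degree $T$.

(ii) A polynomial $g$ is divisible by $(1-z)^k$ exactly when $\sum_tg_tP(t)=0$ for all polynomials $P$ of degree below $k$. Replace each $z^t$ in $f$ by $\sum_{s\in S}P_s(t)z^s$, where $P_s$ are the Lagrange basis polynomials of $S$. For the $i$th smallest $s$, we have $|P_s(t)|\le T^{k-1}/((i-1)!(k-i)!)$. Summing over $i$ gives the bound.

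(iii) This is Newton's interpolation formula. The divided difference $h_j$ is a sum of $\binom tj$ monomials of degree $t-j$ in the $\lambda_i$. The matrix statement follows from the Cayley–Hamilton theorem. ∎

**Proof of Lemma 6.** For $\Lambda\subset\mathbb Z$, define
$$\phi(\Lambda)=\inf\Big\{\sum_t(1+|t|)^2|f_t|^2:\ f\text{ a Laurent polynomial},\ bf-1\text{ supported in }\Lambda\Big\}.$$
If $f$ is feasible for $\Lambda_j=\{t:\gamma_{j-t}=0\}$, then $u_j=(f\cdot bu)_j$. Two applications of the Cauchy–Schwarz inequality give
$$|\mathbb Eu_j|^2\le\mathbb E\phi(\Lambda_j)\;\mathbb E\sum_t(1+|t|)^{-2}|(bu)_{j-t}|^2.$$
The function $\phi$ is decreasing. Each $\Lambda_j$ stochastically dominates a Bernoulli set $\Lambda$, which contains each integer independently with probability $\alpha$. After summing over $j$, it thus suffices to prove
$$\mathbb E\phi(\Lambda)\le(cn^{4\varepsilon})^{2n}.\tag{16}$$

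Large clusters of the $\lambda_i$ make the coefficients of $1/b$ grow quickly, so we cancel them first. The other factors cause slow growth, and we can wait longer before cancelling them.

*Step 1: one tight cluster.* Put $\ell_1=\lceil8/\alpha\rceil n$. We claim that some $\delta_0=\delta_0(\alpha)>0$ has the following property. Let $B=\prod_{i=1}^n(1-\mu_iz)$ with $|\mu_i-1|\le\delta_0$, and let $S\subset\{0,\dots,\ell_1-1\}$ have $2n$ elements. Then every polynomial $f$ of degree below $\ell_1$ is congruent modulo $B$ to a polynomial supported on $S$ with $\ell^1$ norm at most $c^n\|f\|_1$.

By Lemma 7(i,ii), $f=f_S+(1-z)^{2n}g$ with $\|f_S\|_1,\|g\|_1\le c_1^n\|f\|_1$, where $c_1=c_1(\alpha)\ge1$. Take $\delta_0=1/(64c_1)$. The roots of $B$ lie within $2\delta_0$ of one. By Lemma 7(iii) in the variable $z-1$, the remainder $h$ of $(1-z)^{2n}$ modulo $B$ satisfies
$$\|h\|_1\le(2\delta_0)^n\sum_{j<n}\binom{2n}{j}3^j\le(32\delta_0)^n.$$
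So $f\equiv f_S+hg$, with $\deg(hg)<\ell_1$ and $\|hg\|_1\le\|f\|_1/2$. Iterating proves the claim.

*Step 2: cancelling the large clusters.* Dirichlet's approximation theorem gives an integer $D_0=D_0(\alpha,\varepsilon)$ with the following property. For any set of at most $1/\varepsilon$ points $\omega$ on the unit circle, some $1\le D\le D_0$ satisfies $|\omega^D-1|\le\delta_0/2$ for all of them. Put $\delta=\delta_0/(2D_0)$.

As long as some $\omega$ on the circle has more than $\varepsilon n$ of the remaining $\lambda_i$ within distance $\delta$, remove those $\lambda_i$. This happens at most $1/\varepsilon$ times. Choose $D$ for the centres used, and write $b=b_1b_2$, where $b_1$ contains the removed factors. Each removed $\lambda_i$ satisfies $|\lambda_i^D-1|\le\delta_0$.

Let $B$ be the product of the corresponding factors $1-\lambda_i^Dz$, completed to degree $n$ by factors $1-z$. Then Step 1 applies to $B$, and $b_1(z)$ divides $B(z^D)$.

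Let $i_*$ be the first $i\ge0$ for which $\Lambda$ contains at least $2n$ of the points $D(i\ell_1+1),\dots,D(i+1)\ell_1$. The expected number in each window is at least $8n$. Chernoff's bound gives $\Pr\{i_*\ge i\}\le e^{-ni}$.

Multiplying $B$ by the Taylor polynomial of $1/B$ of degree $i_*\ell_1$ gives $1-z^{i_*\ell_1+1}h(z)$, with $\deg h<n$ and $\|h\|_1\le(c(i_*+1))^n$. Apply Step 1 to $h$, and then substitute $z^D$ for $z$. We obtain a multiple $b_1g$ of $b_1$, of degree at most $t_1=D(i_*+1)\ell_1$, such that $b_1g-1$ is supported in $\Lambda$. By Lemma 7(i),
$$\|g\|_1\le(c(i_*+1))^{2n}.\tag{17}$$

*Step 3: finding a good window.* Put $k=\lceil\log_2 2n\rceil$ and $\ell_2=\lceil4nk/\alpha\rceil$. Say that a set $S$ *covers* $t$ if
$$z^t\equiv\sum_{s\in S,\ 0<|s-t|\le\ell_2}\mu_sz^s\pmod b\qquad\text{with}\quad\sum_s|\mu_s|^2\le1.$$
We use a leave-one-out leverage argument, as in [17].

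A set $S\subset\{1,\dots,\ell_2\}$ covers all but at most $2n$ of its own elements. To see this, let $\Pi$ be the orthogonal projector of $\mathbb C^S$ onto the multiples of $b$ supported on $S$. This subspace has codimension at most $n$, so $\sum_t(1-\Pi_{tt})\le n$. If $\Pi_{tt}\ge1/2$, the vector $\Pi e_t/\Pi_{tt}$ has $t$th entry one and squared norm at most two. Hence $t$ is covered.

Whether $t$ is covered does not depend on whether $t\in S$. Taking expectations, a Bernoulli set of density $\alpha/k$ fails to cover a given $t$ with probability at most $2nk/(\alpha\ell_2)\le1/2$. The set $\Lambda$ dominates a union of $k$ independent sets of this kind. So it covers any $n$ given points simultaneously with probability at least $1-n2^{-k}\ge1/2$.

Let $j_*$ be the first $j\ge1$ such that $\Lambda$ covers the $n$ consecutive points starting at $t_1+j(2\ell_2+n)$. Call this starting point $t_2$. The trials use disjoint parts of $\Lambda$ beyond $t_1$. Therefore
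$$\Pr\{j_*>j\mid i_*\}\le2^{-j},\qquad t_2\le cn^2(i_*+1)j_*.\tag{18}$$
For each $t_2\le t<t_2+n$, Lemma 7(i) gives a polynomial $f^{(t)}$ of degree at most $2t_2$ such that $bf^{(t)}-z^t$ is supported in $\Lambda$ and $\|f^{(t)}\|_1\le(ck)^n$.

*Step 4: combining the two cancellations.* Let $z=(1-1/t_2)\bar\omega$ with $|\omega|=1$. For $|\lambda|\le1$,
$$|1-\lambda z|\ge\max\{1/t_2,\ |\omega-\lambda|/2\}.$$
By the construction of $b_2$, it follows that $|b_2(z)|\ge(\delta/2)^nt_2^{-\varepsilon n}$. Let $f^{\circ}$ be the Taylor polynomial of $g/b_2$ of degree $t_2-1$. Cauchy's estimate gives
$$\|f^\circ\|_1\le3(2/\delta)^nt_2^{1+\varepsilon n}\|g\|_1.$$
The difference $bf^\circ-b_1g$ is supported in $[t_2,t_2+n)$, where it agrees with $bf^\circ$. Hence
$$f=f^\circ-\sum_{t=t_2}^{t_2+n-1}(bf^\circ)_t\,f^{(t)}$$
is feasible for $\phi(\Lambda)$. It has degree at most $2t_2$, and $\|f\|_1\le(ck)^n\|f^\circ\|_1$. With $\theta=4+2\varepsilon n\le6n$, (17) and (18) yield
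$$\phi(\Lambda)\le(ck)^{2n}(i_*+1)^{10n}(n^2j_*)^{\theta}.$$
Finally,
$$\mathbb E[j_*^\theta\mid i_*]\le(c\theta)^\theta,\qquad \mathbb E(i_*+1)^{10n}\le\sum_{i\ge0}\big((i+1)^{10}e^{-i}\big)^n\le c^n.$$
Thus $\mathbb E\phi(\Lambda)\le(ck)^{2n}n^{6\varepsilon n}$. Since $k\le cn^\varepsilon$, this proves (16). ∎
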